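# ONE AGAINST TWO: INDEPENDENT VERSUS JOINT FICTITIOUS PLAY

Claude

*Autonomous unpublished manuscript*

## Abstract

With three or more players, fictitious play has an independent version (*IFP*) and a joint version (*JFP*). Sela (1999) left open whether some convergence result holds for only one of them. We study one-against-all games, in which player 0 has two strategies and each other player is affected only by player 0. By a theorem of Berger, in almost all such games every *JFP* process approaches equilibrium. We prove that *IFP* can instead follow any prescribed periodic pattern of rises and falls, to any accuracy. Two opponents suffice, if they have enough strategies. This occurs on an open set of games with a unique equilibrium, from an open set of initial beliefs, and under every tie-breaking rule. In the opposite direction, consider three-player games with identical payoff functions, where *IFP* always approaches equilibrium. We show that it is undecidable whether *JFP* from a given initial profile does so.

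## 1. Introduction

In *fictitious play* (Brown (1951)) every player repeatedly chooses a best reply to the past behavior of the others. The beliefs approach equilibrium in two-person zero-sum games (Robinson (1951)), in games with identical payoff functions (Monderer and Shapley (1996)), and in nondegenerate two-person games in which one player has two strategies (Miyasawa (1961) for $2\times2$ games, Berger (2005) for $2\times K$ games). Shapley (1964) and Jordan (1993) gave games in which they do not.

A player with several opponents can summarize the past in two ways. An *IFP* player records each opponent separately and multiplies the empirical distributions. A *JFP* player records the empirical distribution of the opponents' profiles. The two agree when payoffs are sums of bilateral payoffs. This covers the examples of Shapley and Jordan, the compound games of Sela (1999), and the networks of two-person games of Ewerhart and Valkanova (2020). Sela ends his paper by noting that he knows no convergence result that separates the two processes.

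We separate them in Sela's own setting, where player 0 has two strategies and faces opponents who do not interact with each other. We drop only the assumption that his payoff is a sum of bilateral payoffs.

For *JFP* nothing is lost: Sela's reduction and Berger's theorem give convergence in almost every game (Proposition 1). Our main result is that for *IFP* every periodic pattern becomes possible, up to an arbitrarily small error, already with two opponents who have sufficiently many strategies (Theorem 2). The games we obtain form an open set in the space of all three-player games. Each has a unique equilibrium, which every *JFP* process reaches in finite time. It follows that, when the opponents' strategy sets are unrestricted, additivity is the only interaction structure that guarantees generic convergence of *IFP* (Corollary 3).

We also separate the processes in the other direction. Marden, Arslan and Shamma (2009) proved convergence in potential games for a version of *JFP* with inertia. Without inertia, convergence from a given profile is undecidable, even for three players with identical payoff functions (Theorem 7).

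## 2. An Illustration

A corporation charges either a low price (0) or a high price (1). Two local firms forecast the price, and each loses the square of its error. Suppose that the corporation strictly prefers the high price whenever the two forecasts nearly agree.

Both firms observe the same history, so at every stage both forecast approximately the past frequency of the high price. Their forecasts therefore always nearly agree. A *JFP* corporation sees this and eventually charges the high price forever.

An *IFP* corporation in effect pairs a forecast made by one firm at one date with a forecast made by the other at an unrelated date. If the frequency of the high price has varied, it believes that the firms usually disagree, and it responds to payoffs at profiles that never occur. The question is whether this response can keep the frequency varying, and so keep the error alive. We show that it can, in a stable way.

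## 3. The Two Fictitious Play Processes

Let the players be $0,1,\dots,n$, with finite strategy sets $S_j$ and payoff functions $u_j$ on $S=\prod_j S_j$. A process consists of an initial belief $\mu(1)\in\Delta(S)$ and profiles $s(1),s(2),\dots$ in $S$, with

$$\mu(t+1)=\frac{t\mu(t)+s(t)}{t+1}.$$

Here a profile is identified with the corresponding point mass. Let $\mu_j(t)$ be the marginal of $\mu(t)$ on $S_j$.

The process is a *JFP process* if every $s_j(t)$ is a best reply to the marginal of $\mu(t)$ on $S_{-j}$. It is an *IFP process* if every $s_j(t)$ is a best reply to the product of the $\mu_l(t)$, $l\ne j$. Ties may be broken arbitrarily.

A process *approaches equilibrium* if the distance from $(\mu_j(t))_j$ to the set of Nash equilibria tends to zero. A game has the *IFP (JFP) property* if all its *IFP* (*JFP*) processes approach equilibrium.

## 4. The Model

In a *one-against-all game*, $S_0=\{0,1\}$, the payoff of each player $j\ge1$ depends only on $(s_0,s_j)$, and $u_0$ is arbitrary. We write $x(t)$ for the probability that $\mu_0(t)$ gives to strategy 1. The *incentive* of player 0 is $u_0(1,\cdot)-u_0(0,\cdot)$.

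As in Sela (1999), the *reduced game* is the $2\times K$ game between player 0 and a single opponent, who chooses $(s_1,\dots,s_n)$ and receives $\sum_{j\ge1}u_j$. We call the original game *regular* if, in the reduced game, each player's payoffs are pairwise distinct and no mixed strategy of player 0 has more than two pure best replies.

**Proposition 1:** *Every regular one-against-all game has the JFP property.*

**Proof:** A profile is a best reply of the single opponent exactly when each of its coordinates is a best reply. Hence a *JFP* process is a fictitious play process of the reduced game. This is Sela's Lemma 2, which does not need additivity.

Berger (2005) proved that every fictitious play process approaches equilibrium in a nondegenerate $2\times K$ game, and regularity makes the reduced game nondegenerate. Regularity also implies that, against any mixed strategy of player 0, at most one player $j\ge1$ has several best replies. So in an equilibrium of the reduced game the opponent's strategy is a product measure, and it gives an equilibrium of the original game. ■

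A *zigzag* is a sequence $(x_k)$ in $(0,1)$, of even period $m$, with $x_1<x_2>x_3<\cdots$. Its terms are its *levels*. A process *follows the zigzag within $\varepsilon$* if there are stages $t_1<t_2<\cdots$ such that, for every $k$:

- $|x(t_k)-x_k|<\varepsilon$;
- in all but a fraction $\varepsilon$ of the stages in $[t_k,t_{k+1})$, player 0 plays 1 if $k$ is odd and 0 if $k$ is even.

**Theorem 2:** *Fix a zigzag and $\varepsilon>0$. There exist a three-player one-against-all game $G$, a neighborhood $\mathcal G$ of $G$ among all games with the same strategy sets, and a nonempty open set $\mathcal B$ of initial beliefs, such that in every game in $\mathcal G$:*

*(a) there is a unique equilibrium, and it is strict;*

*(b) every JFP process plays this equilibrium from some stage on;*

*(c) every IFP process starting in $\mathcal B$ follows the zigzag within $\varepsilon$, and its beliefs stay bounded away from the equilibrium.*

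**Proof:** See Appendix. The main step is Lemma 4 below.

Let $\mathcal E$ be a family of nonempty sets with union $\{1,\dots,n\}$. A one-against-all game has *type* $\mathcal E$ if $u_0(s)=\sum_{E\in\mathcal E}u_E(s_0,s_E)$ for some functions $u_E$. Sela's compound games are those in which every $E$ is a singleton.

**Corollary 3:** *For every type and all strategy sets, almost every game has the JFP property. The IFP property holds in almost every game of type $\mathcal E$, for all strategy sets, if and only if every member of $\mathcal E$ is a singleton.*

**Proof:** A failure of regularity requires a payoff tie, or a player indifferent among three strategies, or two players indifferent at the same $x$. Each of these imposes a nontrivial polynomial equation on the games of type $\mathcal E$. So almost every game is regular, and Proposition 1 applies. If every $E$ is a singleton, expected payoffs depend only on the marginals $\mu_j$, and the two processes coincide.

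Otherwise some $E$ contains two players. Let them play the game $G$ of Theorem 2 with player 0. Give the remaining players strictly dominant strategies, and concentrate the initial beliefs about them on these strategies. In every nearby game of type $\mathcal E$, Theorem 2 then gives an *IFP* process that does not approach equilibrium. ■

## 5. Realizing Zigzags

In this section we fix a zigzag with $m\ge4$ and distinct levels $x_1,\dots,x_m$.

The past forecasts of one firm in Section 2 reveal, approximately, the time average $y$ of any smooth function $q$ of $x$. With two firms, the incentive under *IFP* can be any quadratic polynomial in such averages. In the time $\tau=\log t$ this leads to the system

$$\dot x=b-x,\qquad \dot y=q(x)-y,\qquad b\in\begin{cases}\{1\}&Q(y)>0,\\ [0,1]&Q(y)=0,\\ \{0\}&Q(y)<0,\end{cases}\tag{1}$$

where $q:[0,1]\to\mathbb R^N$ is smooth and $Q$ is a polynomial of degree at most two.

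The zigzag determines a periodic function $x(\tau)$. On *run* $i$ it moves from $x_i$ to $x_{i+1}$, with $b=1$ if $i$ is odd (a rising run) and $b=0$ if $i$ is even (a falling run). Let $\tau_k$ be the time of the turn at $x_k$, and let $y(\tau)$ be the periodic solution of $\dot y=q(x(\tau))-y$.

We say that $(q,Q)$ *realizes* the zigzag if $d(\tau)=Q(y(\tau))$ is positive inside rising runs, negative inside falling runs, and $\dot d(\tau_k)\neq0$ for all $k$. In that case $(x(\tau),y(\tau))$ is a periodic solution of (1).

We first describe the available averages. Put $\lambda=\log\frac{x}{1-x}$, write $\lambda_k$ for the levels in this coordinate, and let a prime denote $d/d\lambda$. Put $(\sigma_i,\pi_i)=(1,x)$ on a rising run and $(-1,1-x)$ on a falling run. Then $\dot\lambda=\sigma_i/\pi_i$ and $\dot\pi_i=1-\pi_i$.

Given a smooth, compactly supported function $f(\lambda)$ and numbers $c_1,\dots,c_m$, define on run $i$

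$$C_i=c_ie^{-\sigma_i\lambda},\qquad z_i=f-\sigma_if'+C_i,\qquad y=\pi_iz_i.\tag{2}$$

Since $z_i+\sigma_iz_i'=f-f''$, we have $\dot y=q-y$ with $q=f-f''$. If the formulas for consecutive runs agree at every turn, then $y$ is the periodic solution for this $q$. We then call $y$ a *statistic*, and write $v_k=y(\tau_k)$. A statistic is continuously differentiable in $\tau$.

Let $k+$ and $k-$ denote the rising and the falling run that meet at level $k$. Agreement at this turn means

$$x_kz_{k+}(\lambda_k)=(1-x_k)z_{k-}(\lambda_k)=v_k.$$

These two equations determine $f(\lambda_k)$ and $f'(\lambda_k)$ and impose nothing else. As the levels are distinct, we obtain:

**(F)** The numbers $c_i$, $v_k$ and $f''(\lambda_k)$ of a statistic can be prescribed arbitrarily. In addition, $f$ can be made to vanish on any given compact set that contains no level.

At $\lambda_k$ the same equations give

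$$2f=\frac{v_k}{x_k(1-x_k)}-C_{k+}-C_{k-},\qquad z_i=\frac{v_k}{\pi_i}+C_i-C_{i^*},\tag{3}$$

where $i^*$ is whichever of $k+$ and $k-$ has the direction of run $i$. Finally, expanding the square gives

$$\sigma_iz_i^2=\sigma_i(f^2+f'^2)-\left(f^2+2C_if+\tfrac12C_i^2\right)'.\tag{4}$$

**Lemma 4:** *Every zigzag with $m\ge4$ distinct levels is realized by some $(q,Q)$, where all coordinates of $y$ are statistics.*

**Proof:** Let $\mathcal V$ be the linear span of the products of two statistics. Let $\mathcal V_0$ consist of the members of $\mathcal V$ that vanish at all turns. For $d\in\mathcal V$ put $\hat d=\sigma_id/\pi_i^2$ on run $i$.

Regard each run as a closed interval of values of $\lambda$, and let $W$ be the disjoint union of these intervals. On each run let $\rho$ be the product of the distances to its two ends. For $d\in\mathcal V_0$ the function $\hat d/\rho$ extends continuously to $W$. It suffices to find $d\in\mathcal V_0$ for which this extension is strictly positive, since $d$ is a quadratic form in finitely many statistics.

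Suppose there is none. By the separation theorem, some nonzero, nonnegative finite measure $M$ on $W$ annihilates all these functions. Thus

$$L(d):=\sum_i\int\hat d\,d\nu_i+\sum_k\gamma_k\dot d(\tau_k)=0\qquad(d\in\mathcal V_0),\tag{5}$$

where $\nu_i=M/\rho$ on the interior of run $i$, and the second sum comes from the endpoints. The two endpoint values of $\hat d/\rho$ at turn $k$ are multiples of $\dot d(\tau_k)$ with nonzero coefficients of the same sign. Hence $\gamma_k=0$ only if $M$ has no mass at either endpoint. We shall show that all $\nu_i$ and $\gamma_k$ vanish, which is a contradiction.

*Step 1: between levels.* Let $I$ be an open interval between neighboring levels, contained in run $i$. Take a statistic whose $f$ is supported in $I$ and whose constants $c_l$ all vanish. By (F) there is a second statistic with $c_i=1$, with all other $c_l=0$, and whose own function vanishes on the support of $f$.

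For their product, $\hat d=-(e^{-\sigma_i\lambda}f)'$ on run $i$, and $\hat d=0$ on the other runs. By (5), $\nu_i$ annihilates the derivative of every test function on $I$. So $\nu_i$ has a constant density $\alpha_i$ on $I$.

Set $\alpha_i=0$ off run $i$. Applying (5) and (4) to the square of the first statistic gives

$$\sum_i\sigma_i\alpha_i=0\quad\text{away from the levels.}\tag{6}$$

*Step 2: a polynomial identity.* Say that run $i$ *passes* level $k$ if $\lambda_k$ lies in its interior. In that case let $w_{ik}\ge0$ be the atom of $\nu_i$ at $\lambda_k$. For all $i$ and $k$, let $J_{ik}$ be the value of $\alpha_i$ just above $\lambda_k$ minus its value just below.

By Step 1 the measures $\nu_i$ are finite, so $L$ is defined on all of $\mathcal V$. Since it vanishes on $\mathcal V_0$, there are numbers $\beta_k$ with $L(d)=\sum_k\beta_kd(\tau_k)$. Take $d=y^2$ and use (4) and (6):

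$$\sum_k\beta_kv_k^2=\sum_k\Big[\sum_iJ_{ik}\big(f^2+2C_if+\tfrac12C_i^2\big)+\sum_{i\text{ passes }k}\sigma_iw_{ik}z_i^2+2\gamma_kv_k(f-f''-v_k)\Big]_{\lambda=\lambda_k}.\tag{7}$$

Substitute (3). By (F), the result is a polynomial identity in the independent variables $c_i$, $v_k$ and $f''(\lambda_k)$.

*Step 3: comparing coefficients.* The coefficient of $v_kf''(\lambda_k)$ gives $\gamma_k=0$.

If run $i$ passes level $k$, the coefficient of $v_kc_i$ gives

$$\frac{J_{ik}}{x_k(1-x_k)}+\frac{2\sigma_iw_{ik}}{\pi_i}=0,\qquad\text{that is,}\qquad J_{ik}=-2\sigma_i(1-\pi_i)w_{ik}.\tag{8}$$

Now consider two distinct runs with the same direction. The product of their constants occurs in (7) only at levels where one of them turns and the other passes. If $i$ passes level $k$, then by (8) the contribution of this level to the coefficient of $c_ic_{i^*}$ is

$$(-J_{ik}-2\sigma_iw_{ik})e^{-2\sigma_i\lambda_k}=-2\sigma_i\pi_iw_{ik}e^{-2\sigma_i\lambda_k}.$$

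All contributions to a given coefficient have the same sign, and their sum is zero. Hence every $w_{ik}$ is zero. By (8), each $\alpha_i$ is then constant along its run. Comparing (6) on the two sides of level $k$ gives $\alpha_{k+}=\alpha_{k-}$. So all runs carry the same density $\alpha$.

Finally, put all $v_k=0$. By (3), identity (7) becomes

$$\alpha\sum_k\pm\,c_{k+}c_{k-}=0,$$

with sign $+$ at peaks and $-$ at troughs. Since $m\ge4$, different turns join different pairs of runs. Hence $\alpha=0$, and so $M=0$. ■

The assumption $m\ge4$ is needed. For $m=2$ the two terms in the last sum cancel. The same computation then shows that $\sum_i\int\hat d\,d\lambda=0$ for every $d\in\mathcal V_0$, so no such $d$ has the required signs. In Theorem 2, a zigzag with two levels is therefore approximated by one whose turning points differ slightly in alternate laps.

The next two lemmas make the periodic solution stable and carry it over to discrete time.

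**Lemma 5:** *Every zigzag with $m\ge4$ distinct levels is realized by some $(q,Q)$ whose periodic orbit $\Gamma$ is asymptotically stable for (1).*

**Proof:** See Appendix.

**Lemma 6:** *Let $(q,Q)$ and $\Gamma$ be given by Lemma 5. Let $\mathcal O$ be a neighborhood of $\Gamma$, and let $\varepsilon>0$. The following holds for all sufficiently small $\delta>0$. Suppose that $T\ge1/\delta$, that $(x(T),y(T))$ is within $\delta$ of $\Gamma$, and that for $t\ge T$*

$$x(t+1)=\frac{tx(t)+b(t)}{t+1},\qquad y(t+1)=\frac{ty(t)+q(x(t))}{t+1},\tag{9}$$

*where $b(t)\in\{0,1\}$ satisfies*

$$b(t)=1\ \text{ if }Q(y(t))>\delta,\qquad b(t)=0\ \text{ if }Q(y(t))<-\delta.\tag{10}$$

*Then the sequence stays in $\mathcal O$ and follows the zigzag within $\varepsilon$.*

**Proof:** See Appendix.

## 6. Identical Payoff Functions

Monderer and Shapley (1996) proved that *IFP* approaches equilibrium in every finite game with identical payoff functions. For *JFP* there is not even an effective criterion.

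The construction uses persistent miscoordination of simultaneous moves, a phenomenon noted by Fudenberg and Kreps (1993). Computations have been embedded in replicator dynamics by Andrade, Frongillo and Piliouras (2023), and by Hirota (2026), who also obtains games with a unique equilibrium.

**Theorem 7:** *No algorithm decides, given a three-player game with identical rational payoff functions and a pure initial profile, whether JFP from this profile approaches equilibrium. This remains true when the equilibrium is unique and the process meets no ties.*

**Proof:** Consider a machine with two counters $N_1,N_2$, both initially zero. In each non-halting state $r$ it tests counter $j(r)$, with outcome $e=0$ if the counter is zero and $e=+$ otherwise. It then adds a vector $c(r,e)\in\{-1,0,1\}^2$, which keeps the counters nonnegative, and moves to a state determined by $(r,e)$. Whether such a machine halts is undecidable (Minsky (1967)).

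*Strategies.* These are of four kinds, with $r$ ranging over the non-halting states:

- every player has a start strategy $*$;
- every player has a final strategy $g$;
- every player has the test strategies $r$, and player 0 also has test strategies $R_1,R_2$;
- player 0 has the relay strategies $\bar r$, and players 1 and 2 have the relay strategies $r^0,r^+$.

The *start cell* is $\{(*,*,*)\}$. The *test cell* of $r$ is $\{r,R_{j(r)}\}\times\{r\}\times\{r\}$. The *relay cell* of $(r,e)$ is $\{(\bar r,r^e,r^e)\}$. Profiles in these cells are called *active*.

Each active profile has a successor cell. The start profile leads to the test cell of the initial state. The profiles $(R_{j(r)},r,r)$ and $(r,r,r)$ lead to the relay cells of $(r,0)$ and $(r,+)$ respectively. A relay profile leads to the test cell of the next state, or to $\{(g,g,g)\}$ if the machine halts.

*Payoffs.* Let $s$ be active, with cell $D$ and successor $D'$. For every player $l$ and every $b\in S_l$, prescribe

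$$u(b,s_{-l})=\mathbf 1\{b\in D'_l\}-\mathbf 1\{b\in D_l\}.$$

When $b=R_j$, add $\frac12$ if $s$ is the start profile, and add $-c_j(r,e)$ if $s$ is the relay profile of $(r,e)$.

These prescriptions are consistent. Two active profiles share two coordinates only if they form a test cell, and then they prescribe the same payoffs for player 0. An active profile always receives $-1$. Any other nonzero value arises only when $b$ is of a different kind from the coordinates of $s$. No pair of coordinates that includes $b$ then belongs to an active profile, so no other prescription applies.

Give each remaining profile the payoff $0$, $10$, $11$ or $12$, according as it contains $g$ zero, one, two or three times.

*The equilibrium.* We claim that every $s\ne(g,g,g)$ satisfies

$$\sum_l\big[u(g,s_{-l})-u(s)\big]>0.$$

This is immediate if $s$ is active or contains $g$. Otherwise one of the pairs $(s_0,s_1)$ and $(s_1,s_2)$ belongs to no active profile. Since $u(s)\le2$, the sum is then at least $10-6$. Taking expectations shows that $(g,g,g)$ is the only equilibrium. It is strict.

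*The process.* Let $\mu(1)=(*,*,*)$. Define the score of a strategy $b$ at stage $t$ as $t$ times its expected payoff. It increases by $u(b,s_{-l}(t))$ at each stage. By induction, when the current cell is $D$ and the counters are $N_1,N_2$, the score of $b$ is

$$\mathbf 1\{b\in D_l\}-\mathbf 1\{b=*\}+\sum_j\left(\tfrac12-N_j\right)\mathbf 1\{b=R_j\}.$$

Indeed, these scores have a unique maximizing profile, it lies in $D$, and in a test cell player 0 chooses $R_{j(r)}$ exactly when $N_{j(r)}=0$. The prescribed payoffs then give the same formula for the successor cell.

Thus *JFP* carries out the computation. If the machine halts, $(g,g,g)$ is reached and played forever. Otherwise $g$ is never played. ■

## 7. Concluding Remarks

Neither of the two convergence properties implies the other. The theorem of Miyasawa and Berger extends to one-against-all games for joint beliefs and fails for independent beliefs. The theorem of Monderer and Shapley holds for independent beliefs and fails for joint beliefs. Both separations occur with three players, the smallest number for which the processes differ.

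In Theorem 2 the set $\mathcal B$ cannot contain all initial beliefs, since a strict equilibrium is absorbing. The proof uses a separation argument and gives no bound on the number of the opponents' strategies. We do not know the smallest strategy sets for which *IFP* fails on an open set, nor whether it can fail when the incentive of player 0 is decreasing in both forecasts. Theorem 7 concerns exact payoffs and a given initial profile, and makes no claim about nearby games.

## 8. Appendix

**Proof of Lemma 5:** Take $(q,Q)$ and $d$ from Lemma 4. We add one statistic $y_0$ and replace $Q(y)$ by $y_0+Q(y)$. The new statistic is uniformly small along the orbit, but changes quickly at the turns.

*Construction.* Write $r=|\lambda-\lambda_k|$. Choose $\eta>0$ smaller than half the distance between any two levels. Choose $c>0$ such that, for $r\le\eta$, we have $\sigma_id/\pi_i\ge cr$ on the two runs that turn at level $k$, and $\sigma_id/\pi_i\ge c$ on the runs that pass it.

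For every $\kappa>0$ there is a smooth even function $h\ge0$, supported in $(-\eta,\eta)$, such that

$$h(0)=h'(0)=0,\qquad h''(0)=\kappa,\qquad h+|h'|\le c/2,\qquad h'(r)-h(r)\ge-cr/2\quad(r\ge0).$$

To obtain it, put $h(0)=0$ and $h'(r)=\kappa r\chi(r/\zeta)-e\,\phi(r)$ for $r\ge0$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to 1 near 0 and to 0 beyond 1. The function $\phi\ge0$ is a fixed smooth bump in $(\eta/2,\eta)$ with integral 1, and $e=\int_0^\infty\kappa r\chi(r/\zeta)\,dr\le\kappa\zeta^2/2$. For $\zeta<\eta/2$ we have $0\le h(r)\le\kappa\zeta r/2$ and $-e\phi\le h'\le\kappa\zeta$. All the requirements hold once $\zeta$ is small.

Let $f_0(\lambda)$ equal $h(\lambda-\lambda_k)$ near each peak, $-h(\lambda-\lambda_k)$ near each trough, and 0 elsewhere. Then $y_0=\pi_i(f_0-\sigma_if_0')$ is a statistic that vanishes at all turns. Adding it changes $\sigma_id/\pi_i$ by $\sigma_if_0-f_0'$. This is at least $h'(r)-h(r)$ on turning runs, and at least $-c/2$ on passing runs. So the enlarged system still realizes the zigzag.

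*Stability.* The time derivative of $y_0+Q(y)$ does not depend on $b$, and it is nonzero at the turns. Hence solutions near $\Gamma$ cross the switching surface transversally. They are unique, and they have a smooth return map.

On run $i$ of a nearby solution,

$$y=\bar y_i(\lambda)+(1-\pi_i)\xi,\qquad y_0=\pi_i(f_0-\sigma_if_0')+(1-\pi_i)\kappa\xi_0.$$

Here $\xi$ and $\xi_0$ are constant, and $\bar y_i$ is the expression (2) for the periodic solution, which is defined for all $\lambda$. The constants of run 1 serve as coordinates for the return map.

Suppose that the solution turns at $\lambda_k+\theta$. Let $\sigma$ and $\pi$ be the values at $\lambda_k$ for the run that ends there, so that $f_0''(\lambda_k)=\sigma\kappa$. Let $\xi^+,\xi_0^+$ be the constants of the next run. To first order, continuity and the switching condition give

$$\pi\xi^+=(1-\pi)\xi+\ell_1(\theta),$$

$$(1-\pi)\xi_0-\pi\theta=\pi\xi_0^++(1-\pi)\theta=\ell_2(\theta,\xi)/\kappa,$$

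where $\ell_1$ and $\ell_2$ are linear maps that do not depend on $\kappa$. Put $p_k=(1-\pi)/\pi$. As $\kappa\to\infty$, these relations tend to

$$\theta=p_k\xi_0,\qquad \xi_0^+=-p_k^2\xi_0,\qquad \xi^+=p_k\xi+\ell_1(p_k\xi_0)/\pi.$$

So the derivative of the return map tends to a triangular matrix with diagonal entries $p^2,p,\dots,p$, where

$$p=\prod_kp_k=\exp\Big(\sum_{\text{troughs}}\lambda_k-\sum_{\text{peaks}}\lambda_k\Big)<1.$$

For large $\kappa$ its spectral radius is less than 1. ■

**Proof of Lemma 6:** We use the standard comparison with a differential inclusion; see Benaïm, Hofbauer and Sorin (2005).

Interpolate the sequences linearly in the time $\log t$. They are uniformly bounded and uniformly Lipschitz. Hence, along any sequence $\delta\to0$, their restrictions to time windows of a fixed length have a uniformly convergent subsequence. By (9) and (10), every limit solves (1).

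By stability there are $r>0$ and $H>0$ such that every solution starting within $r$ of $\Gamma$ stays in a fixed compact subset of the interior of $\mathcal O$, and is within $r/2$ of $\Gamma$ from time $H$ on. So for small $\delta$, a sequence that is within $r$ of $\Gamma$ at a stage $t\ge T$ stays in $\mathcal O$ up to stage $\lceil e^Ht\rceil$, and is then again within $r$ of $\Gamma$. By induction it never leaves $\mathcal O$.

This argument applies to every neighborhood of $\Gamma$. Hence the limits above lie on $\Gamma$, and they are time shifts of the periodic solution. Thus on every window of two periods the sequence is within $o(1)$ of some such shift, uniformly as $\delta\to0$.

Choose $t_1$ at a turn at $x_1$ of the first such shift. Given $t_k$, take the shift for the window starting at $t_k$, and let $t_{k+1}$ be the first stage after this shift turns at $x_{k+1}$. The errors do not accumulate, since the shift is chosen anew each time. Uniformly in $k$,

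$$x(t_k)=x_k+o(1),\qquad \log(t_{k+1}/t_k)=\tau_{k+1}-\tau_k+o(1).$$

The fraction of stages in $[t_k,t_{k+1})$ with $b=1$ is

$$\frac{t_{k+1}x(t_{k+1})-t_kx(t_k)}{t_{k+1}-t_k}.$$

It therefore tends to 1 for odd $k$ and to 0 for even $k$. ■

**Proof of Theorem 2:** By repeating the period twice, perturbing the levels and decreasing $\varepsilon$, we may assume that $m\ge4$ and that the levels are distinct. Take $q$, $Q$ and $\Gamma$ from Lemma 5. Choose a compact neighborhood $\mathcal O$ of $\Gamma$ and $c>0$ such that, on $\mathcal O$,

$$c\le x\le1-c,\qquad |Q(y)|+|\nabla Q(y)\cdot(q(x)-y)|\ge2c.\tag{11}$$

Fix an irrational $\omega\in(0,1)$. The *script* is the sequence (9) with $x(1)=\omega$ and $y(1)=0$, in which $b(t)$ is the control of the periodic solution at time $\log t$. Denote its first coordinate by $x^\circ(t)$. Comparing sums with integrals shows that the distance between the script at stage $t$ and the periodic solution at time $\log t$ tends to zero.

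We shall choose a small $\delta<c/2$, then a large integer $T$, then a much larger integer $T'$, and finally $\mathcal G$ and $\mathcal B$. Constants in $O(\cdot)$ do not depend on these choices. We require that Lemma 6 apply to $\delta$, that $T\ge1/\delta$, and that the script at stage $T$ be within $\delta/2$ of $\Gamma$.

*Step 1: the game.* Let

$$P=\{0,1\}\cup\Big\{\frac{\omega+k}{t}:\ 1\le t\le T',\ 0\le k<t\Big\}.$$

Neighboring points of $P$ are at most $1/T'$ apart. Since $\omega$ is irrational, fractions with different $t$ are different.

Players 1 and 2 both have the strategy set $P\cup\{*\}$. A forecast $p\in P$ pays $-(p-s_0)^2$, and $*$ pays $-2$. Their best replies are the points of $P$ nearest to $x$.

Let $B(y,y')$ be affine in each argument, with $B(y,y)=Q(y)$. Put $q(*)=0$ and $A(p,p')=B(q(p),q(p'))$. Let $M_0\ge1$ bound $|A|$ on $([0,1]\cup\{*\})^2$. Player 0 receives 0 from strategy 0. From strategy 1 he receives

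$$a(p,p')=\begin{cases}1&\text{if }p,p'\in P\text{ and }|p-p'|\le2/T',\\ A(*,p')+\psi(p')&\text{if }p=*,\\ A(p,p')&\text{otherwise.}\end{cases}$$

The function $\psi$ serves only to start the process. It vanishes except at the distinct points $*,x^\circ(1),\dots,x^\circ(T-1)$. Its values there are chosen successively so that

$$\psi(*)+\sum_{s=1}^{t-1}\psi(x^\circ(s))=\begin{cases}2M_0t^2&\text{if }t<T\text{ and the script has }b(t)=1,\\-2M_0t^2&\text{if }t<T\text{ and the script has }b(t)=0,\\0&\text{if }t=T.\end{cases}\tag{12}$$

These values do not depend on $T'$. This defines $G$.

*Step 2: parts (a) and (b).* In every game sufficiently close to $G$, the following three statements hold.

- Every best reply of player 1 or 2, to a belief that gives probability $x$ to $s_0=1$, is a forecast within $1/T'$ of $x$.
- If $x$ is close enough to 1, the only best reply is the forecast 1.
- The incentive of player 0 exceeds $1/2$ whenever the two forecasts are at most $2/T'$ apart.

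In an equilibrium both forecasters reply to the same $x$, so player 0 plays 1. Hence $(1,1,1)$ is the only equilibrium, and it is strict.

In a *JFP* process the forecasters also reply to the same $x(t)$. So $t$ times the expected incentive increases by more than $1/2$ at every stage. Eventually player 0 plays only 1. Then $x(t)\to1$, and the others eventually play only 1 as well.

*Step 3: the early stages of IFP.* Let $\mathcal B$ be a small neighborhood of the initial belief with marginals $\omega,*,*$. Consider an *IFP* process starting in $\mathcal B$, in a game in $\mathcal G$. Let $b(t)$ be the choice of player 0, and define $y(t)$ by (9) with $y(1)=0$. Let $p_j(t)$ be the choice of player $j=1,2$, and put $p_j(0)=*$.

If $\mathcal G$ and $\mathcal B$ are small enough, then at every stage the expected incentive of player 0 differs by less than $\delta/4$ from

$$I(t)=\frac1{t^2}\sum_{s,s'=0}^{t-1}a(p_1(s),p_2(s')).$$

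Moreover, at each stage $t\le T'$ both forecasters choose $(\omega+k)/t$, where $k$ is the number of earlier stages with $b=1$. This is because these finitely many best replies are strict in $G$.

The contribution of $\psi$ to $I(t)$ is $t^{-2}\sum_{s<t}\psi(p_2(s))$, and the rest of $I(t)$ is at most $M_0$ in absolute value. By (12) and induction, player 0 follows the script at all stages $t<T$. For small $\mathcal B$, the state at stage $T$ is therefore within $\delta$ of $\Gamma$.

For $T\le t\le T'$ the contribution of $\psi$ is zero, because the forecasts at these stages differ from the earlier ones. For $t>T'$ it is at most $\max|\psi|/T'$ in absolute value.

*Step 4: the later stages.* We prove (10) by induction on $t\ge T$. Suppose it holds at the stages $T,\dots,t-1$. The sequence can be continued according to (9) and (10), so by Lemma 6 the states at stages $T,\dots,t$ lie in $\mathcal O$.

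We first show that independently drawn past forecasts are seldom close. Call a stage $s\in[T,t)$ *doubtful* if $|Q(y(s))|\le\delta$. By (11), as long as $|Q(y(s))|\le c$, this quantity moves monotonically, with steps bounded above and below by positive multiples of $1/s$. Hence, in any range of stages $[R,2R]$, the doubtful stages form $O(1)$ blocks and number $O(\delta R+1)$ in all.

The other stages before $t$ in this range, including scripted ones, form $O(1)$ blocks on each of which player 0 keeps one strategy. On each such block $x$ moves monotonically, with steps at least a positive multiple of $1/R$. So only $O(\ell R+1)$ of these stages have $x$ in any given interval of length $\ell$.

Sum over dyadic ranges. Pairs of doubtful stages form a fraction $O\big((\delta+\frac{\log t}{t})^2\big)$ of all pairs. Pairs with $|x(s)-x(s')|\le\ell$ in which at least one stage is not doubtful form a fraction $O(\ell+\frac{\log t}{t})$. Therefore

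$$\frac1{t^2}\,\#\{1\le s,s'<t:\ |x(s)-x(s')|\le\ell\}=O\Big(\delta^2+\ell+\frac{\log t}{t}\Big).\tag{13}$$

The first case in the definition of $a$ applies only to pairs with $|x(s)-x(s')|\le4/T'$. Thus (13) and Step 3 bound the effect of replacing $a$ by $A$ in $I(t)$. Replacing each forecast $p_j(s)$, $s\ge1$, by $x(s)$ costs a further $O(1/T')$, since $A$ is Lipschitz. After these replacements $I(t)$ becomes $B(y(t),y(t))=Q(y(t))$. Hence

$$|I(t)-Q(y(t))|\le O(\delta^2)+O\Big(\frac{\log T}{T}\Big)+\frac{O(1)+\max|\psi|}{T'}.$$

Choose $\delta$, then $T$, then $T'$, so that each of the three terms is less than $\delta/4$. The expected incentive of player 0 then differs from $Q(y(t))$ by less than $\delta$. So every best reply satisfies (10) at stage $t$, which completes the induction.

By Lemma 6 the process follows the zigzag within $\varepsilon$. By (11), $x(t)\le1-c$ for all $t\ge T$, whereas $x=1$ at the equilibrium. This proves (c). ■

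## References

Andrade, G. P., Frongillo, R., and Piliouras, G. (2023). "No-Regret Learning in Games is Turing Complete". *Proceedings of the 24th ACM Conference on Economics and Computation.*

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). "Stochastic Approximations and Differential Inclusions". *SIAM Journal on Control and Optimization,* 44, 328-348.

Berger, U. (2005). "Fictitious Play in 2×n Games". *Journal of Economic Theory,* 120, 139-154.

Brown, G. W. (1951). "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation,* Wiley, New York.

Ewerhart, C., and Valkanova, K. (2020). "Fictitious Play in Networks". *Games and Economic Behavior,* 123, 182-206.

Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria". *Games and Economic Behavior,* 5, 320-367.

Hirota, D. (2026). "When Basin Probabilities Become Noncomputable in Replicator Dynamics". arXiv:2612.02944.

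Jordan, J. S. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria". *Games and Economic Behavior,* 5, 368-386.

Marden, J. R., Arslan, G., and Shamma, J. S. (2009). "Joint Strategy Fictitious Play with Inertia for Potential Games". *IEEE Transactions on Automatic Control,* 54, 208-220.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

Miyasawa, K. (1961). "On the Convergence of the Learning Process in a 2×2 Non-Zero-Sum Two-Person Game". Princeton University, Research Memorandum No. 33.

Monderer, D., and Shapley, L. S. (1996). "Fictitious Play Property for Games with Identical Interests". *Journal of Economic Theory,* 68, 258-265.

Robinson, J. (1951). "An Iterative Method of Solving a Game". *Annals of Mathematics,* 54, 296-301.

Sela, A. (1999). "Fictitious Play in 'One-Against-All' Multi-Player Games". *Economic Theory,* 14, 635-651. References in the text are to the working paper version, "One Against All in the Fictitious Play Process", University of Mannheim.

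Shapley, L. S. (1964). "Some Topics in Two-Person Games". In *Advances in Game Theory,* eds. M. Dresher, L. S. Shapley, and A. W. Tucker, 1-28, Princeton University Press.
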